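# Learning the Global Model Faster Than the Local Ones in Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Residual Learning, a shared global model predicts jointly with a private local model on each client. With $n$ samples per client, a high-dimensional local model cannot be learned to excess risk below order $1/\sqrt n$, and existing dimension-free guarantees pass this error on to the global model. We show that the global model can be learned quadratically faster. We study $N$ i.i.d. clients with linear predictors, bounded features and a bounded optimal solution, and we evaluate a global model after the local models are refitted to it. For the squared loss with bounded labels, the error is $\mathcal O(1/n+1/\sqrt N)$, and the minimax error is $\Theta(1/n^2+1/(n\log N))$ when $N\ge n^3$. For a class of infinitely smooth losses that includes the binary logistic loss, the error is $\mathcal O(n^{-1+\delta}+1/\sqrt N)$ for every fixed $\delta>0$. For the logistic loss, the exponent $1$ cannot be exceeded with polynomially many clients. These bounds involve no dimension, condition number or measure of heterogeneity. In contrast, for general smooth convex losses, no number of clients brings the error below order $1/\sqrt n$.

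## 1 Introduction

Federated learning is most attractive when there are many clients and each has little data. Since clients differ, Wei, Agarwal and Langford [1, 19] proposed to pair a global model with a local model on every client. The local model fits what the global model misses. Each client may design it as it likes, and the server need not know the design.

This freedom appears to have a price. The guarantees of [1, 19] bound the error of the global and local models together. With $N$ clients and $n$ samples each, the leading term for the SGD algorithm of [1] is proportional to
$$\sqrt{\frac{\|w^*\|^2+\sum_i\|\theta_i^*\|^2}{Nn}},$$
where $w^*$ and $\theta_i^*$ are the optimal global and local parameters. The cost of the global model is shared among the clients, but a term of order $1/\sqrt n$ remains however large $N$ is. No dimension-free bound on the joint error can avoid it (Example 1).

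The two errors play different roles. A client can reduce its local error later, on its own, as it gathers data. It cannot repair a global model that was fitted against poorly trained local models. This raises a basic question about the framework: *can a federation find the right global model when none of its clients has enough data to find its own local model?*

Convexity and smoothness turn out to be insufficient. The answer becomes positive once we use the residual structure, namely that the loss depends on the sum of a global and a local prediction. A client then does not need an accurate local model. It needs residuals that are correct *in expectation*, because the server averages out their noise. For the squared loss, linearity provides such residuals. For the logistic loss, noise in the local model turns into bias, and removing this bias in arbitrary dimension is our main technical task.

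Our results assume i.i.d. clients and a bounded optimal solution. The first three also assume linear predictors with bounded features.

1. For the squared loss with bounded labels, FedResCheb has error $\mathcal O(1/n+1/\sqrt N)$, and error $\mathcal O(1/n^2+1/(n\log N))$ when $N\ge n^3$.
2. For the binary logistic loss and similar smooth losses, FedResTree has error $\mathcal O(n^{-1+\delta}+1/\sqrt N)$ for every fixed $\delta>0$.
3. For the squared and logistic losses, every algorithm has worst-case error $\Omega(1/n^2+1/(n\log N)+1/\sqrt N)$, even with access to all raw data.
4. For general smooth convex losses, every algorithm has worst-case error $\Omega(1/\sqrt n)$ for every $N$.

The number of samples per client that is necessary and sufficient for error $\epsilon$ is therefore as follows.

| Target | Samples per client |
|---|---|
| Local models | $\Theta(\epsilon^{-2})$ |
| Global model, general smooth Lipschitz convex loss, unlimited clients | $\Theta(\epsilon^{-2})$ |
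| Global model, squared or logistic loss, $\mathrm{poly}(1/\epsilon)$ clients | $\epsilon^{-1\pm o(1)}$ |
| Global model, squared loss, unlimited clients | $\Theta(\epsilon^{-1/2})$ |

**Related work.** Optimization with shared and personal parameters has been developed in [8, 11, 14]. These analyses bound the joint error or rely on accurate local training. Our clients rebuild their local model when contacted, as in [17]. Nesting one online learner inside another gives the rate $1/\sqrt n+1/\sqrt N$ in meta-learning [4]. That a shared component may need fewer samples per task than the tasks themselves is shown in [2] for linear representations of halfspaces, with bounds that depend on dimension.

In statistics, our question is a dimension-free form of the incidental parameter problem [12]. The corrections of [3, 5, 7] treat regular models with a fixed number of local parameters. Orthogonal learning [6] and higher-order influence functions [15] also reduce the effect of nuisance error to higher order. They rely on further structure, such as learnability of the regression of the global features on the local ones. We assume nothing about how the two sets of features are related, and the model may be misspecified. To our knowledge, no rate better than $1/\sqrt n$ was known in this generality.

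We borrow several ideas. Unbiased estimation of polynomials of a covariance matrix appears in [10]. Pairing Chebyshev approximation with moment matching follows [20], and our priors adapt the dual polynomial of [18]. FedResTree uses the generalized jackknife [16], and its iterated correction is related in spirit to bootstrap chains [9]. What is new there is a tree of learners that correct one another *during* training, and its dimension-free analysis.

## 2 Problem Setting and Comparison

A client is a distribution $P$ over samples, with expected loss $L_P(w,\theta)$ under global parameter $w$ and local parameter $\theta$. Clients are drawn from an arbitrary population $\mathcal Q$. The population form of the objective of [19] is
$$\underset{w,\ \{\theta_P\}}{\text{minimize}}\quad \mathbb E_{P\sim\mathcal Q}\,L_P(w,\theta_P).\tag{1}$$
Let $F^*$ be its optimal value. We observe $N\ge2$ independent clients, each with $n$ independent samples. Dimensions are finite but arbitrary, and the local dimension may vary with the client.

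For $\lambda\ge0$, we measure a global model by
$$\Delta_\lambda(w)=\mathbb E_{P\sim\mathcal Q}\inf_\theta\left\{L_P(w,\theta)+\lambda\|\theta\|^2\right\}-F^*.\tag{2}$$
The quantity $\Delta_0(w)$ is the loss that no amount of later local training can recover. Our lower bounds are for $\Delta_0$. Theorems 1 and 2 bound the larger quantity $\Delta_\lambda$, so they do not rely on huge local models. Indeed, if $\Delta_\lambda(w)\le C\lambda$, then the minimizers in (2) have mean squared norm at most $C$.

By comparison, [1, 19] evaluate $w$ together with the *learned* local models. The next example shows the limit of that approach.

**Example 1.** Each user rates items drawn uniformly from a catalogue of size $d=\lceil4\sqrt n\rceil$. The local feature is the indicator vector of the item. The user's taste $\theta^*$ is uniform on $\{\pm1/\sqrt d\}^d$, independently across users. A rating of item $j$ is $\pm1$, with mean $\theta_j^*$ for the squared loss and log-odds $\theta_j^*$ for the logistic loss. For every $N$, every learned local model has expected excess loss $\Omega(1/\sqrt n)$. Appendix B gives the calculation.

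**Notations and assumptions.** Vector norms are Euclidean, and $\|v\|_M^2=v^\top Mv$. For functions of a sample, $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ are the inner product and norm of $L^2(P)$.

**Assumption 1.** *The unconstrained problem (1) has a minimizer with $\|w^*\|\le1$ and $\|\theta_P^*\|\le1$ for all $P$.*

**Assumption 2.** *A sample is $\xi=(x,z,y)$, with global feature $\|x\|\le1$ and local feature $\|z\|\le1$, and $L_P(w,\theta)=\mathbb E_P\,\ell(w^\top x+\theta^\top z,y)$.*

The *squared loss* is $\ell(u,y)=\frac12(u-y)^2$ with $|y|\le1$. For other losses, write $\psi=\partial\ell/\partial u$. We suppress the argument $y$ from now on.

**Assumption 3.** *The function $\psi$ and each of its derivatives in $u$ are bounded, uniformly in $u$ and $y$. Also $0\le\psi'\le1$ everywhere, and $\psi'\ge\alpha>0$ on $[-3,3]$.*

The *logistic loss* $\log(1+e^{-yu})$ with $y=\pm1$ satisfies Assumption 3.

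## 3 Algorithms

Both algorithms use the same server. Each client is contacted once and returns one vector of the global dimension.

> **Algorithm 1: Server** (step size $\gamma$)
>
> Set $w_1=0$. For $i=1,\dots,N$:
> - Send $w_i$ to client $i$ and receive $g_i$.
> - Let $w_{i+1}$ be the projection of $w_i-\gamma g_i$ onto the unit ball.
>
> Return $\widehat w=\frac1N\sum_{i=1}^N w_i$.

As a warm-up, let the client hold $w$ fixed, as in FedResSGD [19]. It runs one pass of SGD on $\theta$ and returns the average gradient with respect to $w$. The usual local step size is $1/\sqrt n$, which balances progress against noise and gives error $1/\sqrt n+1/\sqrt N$.

This balance suits the client, but the server can tolerate far more noise. Our clients therefore train aggressively and control the *mean* of their residuals.

### 3.1 FedResCheb

For the squared loss, the mean of an SGD iterate is exactly the gradient descent iterate. We can thus use a constant step size, and then accelerate the mean by giving signed weights to different parts of the pass.

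Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_{j-1}(\cos\phi)=\sin(j\phi)/\sin\phi$. Define $c_0,\dots,c_{k-1}$ by
$$Q(v)=\sum_{j=0}^{k-1}c_jv^j=\frac{1}{Z_k}\sum_{j=1}^{k}U_{j-1}(\sqrt v)^2,\qquad Z_k=\sum_{j=1}^kj^2.\tag{3}$$

> **Algorithm 2: FedResCheb client** (input $w$, integer $1\le k\le n$)
>
> Set $b=\lfloor n/k\rfloor$ and $\theta_0=0$. For $t=0,\dots,kb-1$:
> - On a fresh sample, compute $s_t=w^\top x_t+\theta_t^\top z_t-y_t$.
> - Update $\theta_{t+1}=\theta_t-s_tz_t$.
>
> Return $g=\frac1b\sum_t c_{\lfloor t/b\rfloor}\,s_tx_t$.

**Theorem 1.** *Under Assumptions 1 and 2 with the squared loss, let $\lambda=1/(nk)$ and $\gamma=12^{-k}/\sqrt N$. Then FedResCheb satisfies*
$$\mathbb E\,\Delta_\lambda(\widehat w)=\mathcal O\left(\frac1{nk}+\frac{12^k}{\sqrt N}\right),$$
*with an absolute constant. If $N\ge n^3$, the choice $k=\min\{n,\lceil\frac1{20}\ln N\rceil\}$ gives $\mathcal O\big(\frac1{n^2}+\frac1{n\log N}\big)$.*

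### 3.2 FedResTree

For a nonlinear $\psi$, a noisy prediction $u$ gives a biased residual, since $\mathbb E\psi(u)\ne\psi(\mathbb Eu)$. The bias then feeds back into the local model. We remove it at every step by subtracting an estimate of $\mathbb E\psi(u)-\psi(\mathbb Eu)$, computed from $m$ independent helper learners.

The helpers must be distributed like the learner they correct, so they need helpers of their own. This produces a tree. A learner depends only weakly on its helpers, so a tree of constant depth suffices.

Fix a power of two $m\ge16$, and let $V$ be the complete $m$-ary tree of depth $m$. The children of a node $v$ are $v1,\dots,vm$. Set
$$\tau=n^{-2/m},\quad \lambda=\frac{1}{n\tau^5},\quad T=2\lceil\ln^2n\rceil,\quad b=\left\lfloor\frac n{1+|V|T}\right\rfloor,\quad \eta=\frac\alpha{100}.$$
Let $\beta_1,\dots,\beta_m$ solve the Vandermonde system $\sum_j\beta_jj^{-i}=\mathbf 1\{i=0\}$ for $0\le i<m$. Let $\chi$ be a $C^1$, 1-Lipschitz function with $\chi(t)=t$ on $[-\tau,\tau]$ and $|\chi|\le2\tau$. The correction is
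$$B(u_1,\dots,u_m)=\sum_{j=1}^m\beta_j\left[\frac1j\sum_{i\le j}\psi(u_i')-\psi\Big(\frac1j\sum_{i\le j}u_i'\Big)\right],\qquad u_i'=u_1+\chi(u_i-u_1).\tag{4}$$
Finally, let $\psi_+(u)=\psi(u)+\alpha\,\mathrm{sign}(u)(|u|-3)_+$. All its slopes lie in $[\alpha,2]$.

> **Algorithm 3: FedResTree client** (input $w$)
>
> From $b$ samples, form $M=\frac1b\sum zz^\top+\lambda I$. Set $\theta_0^v=0$ for all $v\in V$.
>
> For $t=0,\dots,T-1$, and for all $v\in V$ in parallel:
> - Define the prediction $u_t^v(\xi)=w^\top x+(\theta_t^v)^\top z$.
> - Define the residual $s_t^v=\psi_+(u_t^v)-B(u_t^{v1},\dots,u_t^{vm})$, omitting $B$ at leaves.
> - Take $b$ fresh samples $\xi_i$ and independent weights $\omega_i\sim\mathrm{Unif}[0,2]$.
> - Update $\theta_{t+1}^v=\theta_t^v-\eta M^{-1}\left(\frac1b\sum_i\omega_is_t^v(\xi_i)z_i+\lambda\theta_t^v\right)$.
>
> Return $g$, the average of $s_t^{\rm root}(\xi_i)x_i$ over the root's batches with $t\ge T/2$.

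If $b=0$, the client returns $0$. The random weights allow us to prove that each individual prediction is concentrated, even though the parameter vector need not be.

**Theorem 2.** *Under Assumptions 1–3, FedResTree with $\gamma=1/\sqrt N$ satisfies*
$$\mathbb E\,\Delta_\lambda(\widehat w)\le C\left(n^{-1+10/m}+\frac1{\sqrt N}\right),$$
*where $\lambda=n^{-1+10/m}$ and $C$ depends only on $m$ and the loss.*

**Remark.** The tree has about $m^m$ nodes, so $C$ is very large. Theorem 2 identifies the achievable exponent. We do not claim that the algorithm is practical as stated.

## 4 Lower Bounds

The following bounds apply to every estimator $\widehat w$ that sees all $Nn$ samples and knows which client holds each one.

**Theorem 3.** *For both the squared and the logistic loss there is a constant $c>0$ with the following property. For all $n\ge1$, all $N\ge2$ and every estimator, some population satisfying Assumptions 1 and 2 has*
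$$\mathbb E\,\Delta_0(\widehat w)\ge c\left(\frac1{n^2}+\frac1{n\log N}+\frac1{\sqrt N}\right).$$

Thus Theorem 1 is optimal up to a constant when $N\ge n^3$, and up to a factor $\mathcal O(\log N)$ otherwise. For the logistic loss and $N$ polynomial in $n$, Theorem 2 is optimal up to an arbitrarily small power of $n$. We do not know whether the logistic loss admits the rate $1/n^2$ with unlimited clients.

The last theorem shows that the convexity, smoothness and boundedness assumptions of [19] cannot replace Assumption 2.

**Theorem 4.** *For every $n$ there is a known sample loss that is convex, 1-smooth and 3-Lipschitz in $(w,\theta)\in\mathbb R\times\mathbb R^{64n}$ and has the following property. For every $N$ and every estimator, some population satisfying Assumption 1 has*
$$\mathbb E\,\Delta_0(\widehat w)\ge\frac1{500\sqrt n}.$$
*Conversely, under Assumption 1, error $5/\sqrt n+5/\sqrt N$ is achievable for every convex 3-Lipschitz sample loss.*

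## A Auxiliary Lemmas

The part of a global error $a$ that client $P$ cannot cheaply absorb is measured by the convex quadratic form
$$S_P(a)=\min_d\left\{\|a^\top x+d^\top z\|_P^2+\lambda\|d\|^2\right\}.$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $0\le\psi'\le1$. Suppose that for almost every $P$ and all $\|w\|\le1$, the message satisfies $\mathbb E\|g\|^2\le G^2$ and*
$$\mathbb E\langle g,a\rangle\ge\langle\nabla_wL_P(w^*,\theta_P^*),a\rangle+c_1S_P(a)-c_2\lambda,\qquad a=w-w^*.\tag{5}$$
*Then $\mathbb E\Delta_\lambda(\widehat w)\le C\big(\lambda+\frac1{\gamma N}+\gamma G^2\big)$, where $C$ depends only on $c_1,c_2>0$.*

*Proof.* Optimality in (1) gives $\nabla_\theta L_P(w^*,\theta^*_P)=0$ almost surely and $\mathbb E_P\nabla_wL_P(w^*,\theta_P^*)=0$. Let $S=\mathbb E_PS_P$. Insert $\theta=\theta_P^*+d$ in (2), where $d$ attains $S_P(w-w^*)$. The first-order terms vanish on average, so smoothness gives
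$$\Delta_\lambda(w)\le2S(w-w^*)+2\lambda.$$
Telescoping $\|w_i-w^*\|^2$ gives
$$\frac1N\sum_i\mathbb E\langle g_i,w_i-w^*\rangle\le\frac1{2\gamma N}+\frac{\gamma G^2}2.$$
Client $i$ is independent of $w_i$. By (5) and convexity of $S$, the left side is at least $c_1\mathbb ES(\widehat w-w^*)-c_2\lambda$. □

**Lemma 2.** *Let all the variables $\xi_i$ and $\omega_i$ be independent, with $\omega_i\sim\mathrm{Unif}[0,2]$. Let $f$ be a bounded function of them that is $C^1$ in $\omega$ and does not depend on $\xi_i$ when $\omega_i=0$. Put $\Gamma=\sum_i(\partial f/\partial\omega_i)^2$. For every power of two $p\ge2$,*
$$\|f-\mathbb Ef\|_{L^p}\le p\,\|\Gamma^{1/2}\|_{L^p}.$$

*Proof.* Let $f_i$ be $f$ with $\omega_i$ set to zero. It does not depend on $(\xi_i,\omega_i)$. By Cauchy–Schwarz, $(f-f_i)^2\le\omega_i\int_0^2(\partial f/\partial\omega_i)^2\,d\omega_i$. The Efron–Stein inequality therefore gives
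$$\mathrm{Var}f\le\sum_i\mathbb E(f-f_i)^2\le2\,\mathbb E\Gamma.$$
This covers $p=2$. For $p\ge4$, center $f$ and apply the same inequality to $f^{p/2}$. By Hölder's inequality,
$$\|f\|_{L^p}^p\le\|f\|_{L^{p/2}}^p+\tfrac{p^2}2\|f\|_{L^p}^{p-2}\|\Gamma^{1/2}\|_{L^p}^2.$$
Hence $\|f\|_{L^p}^2\le\|f\|_{L^{p/2}}^2+\frac{p^2}2\|\Gamma^{1/2}\|_{L^p}^2$, and induction completes the proof. □

**Lemma 3.** *Under Assumption 3, the function $B$ is $C^1$, with $|B|\le C$ and $|\partial B/\partial u_i|\le C\tau$. If $u_1,\dots,u_m$ are i.i.d. with mean $\mu$, then*
$$\left|\mathbb EB-\big(\mathbb E\psi(u_1)-\psi(\mu)\big)\right|\le C\tau^{-m}\,\mathbb E|u_1-\mu|^m.$$
*Here $C$ depends only on $m$ and the loss.*

*Proof.* The derivative of a bracket in (4) with respect to $u_i'$ is a multiple of a difference of two values of $\psi'$, taken at points within $4\tau$ of each other. This gives the derivative bound. Boundedness of $B$ follows from that of $\psi$.

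Let $B_0$ be (4) with $u_i'=u_i$. Then $B=B_0$ unless some $|u_i-\mu|>\tau/2$. By Markov's inequality, $\mathbb E|B-B_0|$ obeys the claimed bound.

Write $\bar u_j=\frac1j\sum_{i\le j}u_i$, so that $\mathbb EB_0=\mathbb E\psi(u_1)-\sum_j\beta_j\mathbb E\psi(\bar u_j)$. For $1\le r<m$, expand $\mathbb E(\bar u_j-\mu)^r$ and group terms by which indices coincide. A pattern contributes only if every index in it is repeated. It then has $l\le r/2$ distinct indices and carries the factor $j(j-1)\cdots(j-l+1)/j^r$.

Thus $\mathbb E(\bar u_j-\mu)^r$ is a polynomial in $1/j$ of degree below $m$ with no constant term, and the weights $\beta_j$ annihilate it. Taylor's theorem gives $|\sum_j\beta_j\mathbb E\psi(\bar u_j)-\psi(\mu)|\le C\,\mathbb E|u_1-\mu|^m$. □

**Lemma 4** (Oliveira [13]). *Let $v_1,\dots,v_b$ be i.i.d. vectors in any finite dimension, with $\|v_1\|^2\le1/\lambda$ and $\mathbb Ev_1v_1^\top\preceq I$. Then $\|\frac1b\sum_iv_iv_i^\top-\mathbb Ev_1v_1^\top\|_{\rm op}\le\frac12$, except with probability at most $Cb^2e^{-cb\lambda}$, for absolute constants $c,C>0$.*

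## B Detailed Calculation for Example 1

For $t\in[-1,1]$, let $\mu_t$ be the law on $\{\pm1\}$ with mean $t$ (squared loss) or log-odds $t$ (logistic loss). Define
$$e_t(u)=\mathbb E_{y\sim\mu_t}[\ell(u,y)-\ell(t,y)].$$
This function is smooth and strictly convex, with minimum $0$ at $u=t$. Also $e_t(u)\ge ct^2$ whenever $ut\le0$.

The excess loss of $\theta$ is $\frac1d\sum_je_{\theta_j^*}(\theta_j)$, so each coordinate without the correct sign costs at least $c/d^2$. For $|t|\le\frac12$ we have $\mathrm{KL}(\mu_t\|\mu_{-t})\le4t^2$. Two tastes that differ in one coordinate therefore give sample laws at KL divergence at most $4n/d^2\le\frac14$.

By Pinsker's inequality, each sign is missed with probability at least $\frac14$. Other users' data are independent of $\theta^*$. The expected excess loss is thus at least $c/(4d)=\Omega(1/\sqrt n)$.

## C Analysis for FedResCheb

Let $\lambda=1/(nk)$ and $q(s)=\frac1b\sum_{t=0}^{kb-1}c_{\lfloor t/b\rfloor}(1-s)^t$.

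**Lemma 5.** *We have $q(0)=1$ and $\sum_j|c_j|\le6^{k-1}$. For $s\in(0,1]$,*
$$\tfrac1{16}\min\{1,\lambda/s\}\le q(s)\le6\lambda/s.$$

*Proof.* First, $q(0)=Q(1)=1$. By the recurrence $U_{j+1}(t)=2tU_j(t)-U_{j-1}(t)$, the absolute coefficients of $U_j$ sum to at most $(1+\sqrt2)^j$. This gives the bound on $\sum_j|c_j|$.

Write $v=(1-s)^b=\cos^2\phi$ with $\phi\in(0,\pi/2]$. Then
$$q(s)=\frac{(1-v)Q(v)}{bs}=\frac{1}{Z_kbs}\sum_{j=1}^k\sin^2(j\phi).$$
The upper bound follows from $Z_k\ge k^3/3$ and $b\ge n/(2k)$.

If $k\phi\le\pi/2$, then $\sin(j\phi)\ge2j\phi/\pi$, so the sum is at least $k^3\phi^2/8$. Otherwise the sum equals
$$\frac k2+\frac14-\frac{\sin((2k+1)\phi)}{4\sin\phi}\ge\frac k2-\frac\pi{8\phi}\ge\frac k4.$$
Since $\phi^2\ge1-v\ge\frac12\min\{1,bs\}$, in both cases the sum is at least $\frac k{16}\min\{1,k^2bs\}$. Now use $Z_k\le k^3$ and $k^2b\le nk$. □

*Proof of Theorem 1.* Fix $P$. Let $\mathcal Z$ map $\theta$ to the function $\theta^\top z\in L^2(P)$. Let $\mathcal K=\mathcal Z\mathcal Z^*$, so that $0\preceq\mathcal K\preceq I$. Put $r=w^\top x-y$ and $f=a^\top x$, where $a=w-w^*$.

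By induction, $r+\mathcal Z\,\mathbb E\theta_t=(I-\mathcal K)^tr$. Each sample is fresh, so
$$\mathbb E\langle g,a\rangle=\langle f,q(\mathcal K)r\rangle_P.$$
Decompose $r=f+r^*-\mathcal Z\theta_P^*$, where $r^*$ is the residual of $(w^*,\theta_P^*)$. Optimality gives $\mathcal Kr^*=0$. Since $q(0)=1$ and $q\ge0$,
$$\mathbb E\langle g,a\rangle\ge\langle f,r^*\rangle_P+\tfrac12\langle f,q(\mathcal K)f\rangle_P-\tfrac12\langle\mathcal Z\theta_P^*,q(\mathcal K)\mathcal Z\theta_P^*\rangle_P.$$
The first term is $\langle\nabla_wL_P(w^*,\theta^*_P),a\rangle$. The ridge regression formula gives $S_P(a)=\langle f,\lambda(\mathcal K+\lambda I)^{-1}f\rangle_P$, so by Lemma 5 the second term is at least $S_P(a)/32$. The subtracted term is at most $\frac12\sup_ssq(s)\le3\lambda$. This proves (5).

Next, $|r|\le2$, and the update gives
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-s_t^2+2s_tr(\xi_t)\le\|\theta_t\|^2-s_t^2/2+8.$$
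Hence $\sum_ts_t^2\le16kb$ and $\|g\|\le4k\cdot6^{k-1}\le12^k$. Lemma 1 gives the first claim.

For the stated choice of $k$, we have $12^k/\sqrt N\le12N^{-3/8}$. This is $\mathcal O(1/(n\log N))$ when $N\ge n^3$. □

## D Analysis for FedResTree

We first study a reference run that starts at a regularized solution, and show that its residuals are nearly unbiased. We then compare the actual run with it.

**Conventions.** Constants $c,C$ depend only on $m$ and the loss. We may assume that $n$ exceeds any such constant, since $\Delta_\lambda\le10$ on the unit ball by the proof of Lemma 1. Note that $b\lambda\ge c/(T\tau^5)$, and that any fixed power of $T$ is negligible against any positive power of $1/\tau$.

Fix $P$ and let $A=\mathbb E_Pzz^\top+\lambda I$. Call a batch *good* if
$$\tfrac12A\preceq\tfrac1b\textstyle\sum_iz_iz_i^\top+\lambda I\preceq2A.$$
Apply Lemma 4 to $A^{-1/2}z$. All the $\mathcal O(T)$ batches used below are good, except with probability $e^{-n^c}$.

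For arbitrary batches, $\|M^{-1}\|_{\rm op}\le n$. It follows that all iterates and messages, and the derivatives of the reference iterates below, are at most $(Cn)^{CT}\le e^{C\ln^3n}$. Bad batches therefore contribute less than any power of $1/n$ to every fixed moment.

We condition on a good initial batch, so that $M$ is fixed and $A/2\preceq M\preceq2A$. We do *not* condition on the other batches. We will use
$$\|z\|_{M^{-1}}^2\le1/\lambda,\qquad\|\mathbb E_P[rz]\|_{M^{-1}}^2\le2\|r\|_P^2\quad\text{for all }r\in L^2(P).\tag{6}$$

**The reference run.** Let $\theta^\circ$ minimize $L_P(w^*,\theta)+\frac\lambda2\|\theta\|^2$. Then $\|\theta^\circ\|\le\|\theta_P^*\|\le1$, so the prediction $u^\circ=w^{*\top}x+\theta^{\circ\top}z$ satisfies $|u^\circ|\le2$.

The reference run is Algorithm 3 with four changes: the global model is $w^*$, every node starts at $\theta^\circ$, $\psi$ replaces $\psi_+$, and the tree has depth $2m$. On $V$ it shares samples and weights with the actual run. Deeper nodes receive additional independent ones. We mark its variables as $\check\theta,\check u,\check s$. Note that $|\check s|\le C$.

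On a good batch, the Jacobian of $\check\theta_{t+1}^v$ with respect to $\check\theta_t^v$ is $I-\eta M^{-1}H$, where
$$0\preceq H=\tfrac1b\textstyle\sum_i\omega_i\psi'(\check u_t^v(\xi_i))z_iz_i^\top+\lambda I\preceq8M.$$
The Jacobian with respect to a child is $\eta M^{-1}H'$, where $H'$ is symmetric and $-C\tau M\preceq H'\preceq C\tau M$ by Lemma 3. Thus, at every state and in the operator norm induced by $\|\cdot\|_M$,
$$\left\|\frac{\partial\check\theta_{t+1}^v}{\partial\check\theta_t^v}\right\|\le1,\qquad\left\|\frac{\partial\check\theta_{t+1}^v}{\partial\check\theta_t^{vj}}\right\|\le C\tau.\tag{7}$$

**Lemma 6.** *For every reference node $v$, every $t\le T$ and every fixed $\xi$, we have $\|\check u_t^v(\xi)-\mathbb E\check u_t^v(\xi)\|_{L^m}\le C\tau^2$.*

*Proof.* We apply Lemma 2 to $f=z^\top\check\theta_t^v$. Suppose all batches are good. By (7), one step of the whole tree is $(1+C\tau)$-Lipschitz in the norm $\max_v\|\theta^v\|_M$. Hence, for $t'<t$, the Jacobian $J=\partial\check\theta_t^v/\partial\check\theta_{t'+1}^{v'}$ has norm at most $(1+C\tau)^T\le C$.

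For a sample $i$ in the batch of $(v',t')$,
$$\frac{\partial f}{\partial\omega_i}=-\frac\eta b\,\check s_{t'}^{v'}(\xi_i)\,p^\top z_i,\qquad p=M^{-1}J^\top z.$$
The vector $p$ is the same for the whole batch, and $\|p\|_M^2\le C/\lambda$. The batch therefore contributes at most
$$\frac C{b^2}\sum_i(p^\top z_i)^2\le\frac Cb\|p\|_M^2\le\frac C{b\lambda}$$
to $\Gamma$. Summing over batches gives $\Gamma\le CT^2\tau^5\le C\tau^4$. Bad batches are negligible, so $\|\Gamma^{1/2}\|_{L^m}\le C\tau^2$. □

**Lemma 7.** *For every $v\in V$, every $t\le T$ and every fixed $\xi$,*
$$\|\mathbb E\check\theta_t^v-\theta^\circ\|_M\le\frac Cn,\qquad|\mathbb E\check s_t^v(\xi)-\psi(u^\circ(\xi))|\le\frac Cn,\qquad\mathbb E\big(|\check u_t^v(\xi)|-3\big)_+^2\le\frac C{n^4}.$$

*Proof.* In the reference tree, $v$ has height $h\ge m$. Delete the bottom level of its subtree and rerun with the same batches and weights. The new trajectory at $v$ has exactly the law of the original trajectory at a child of $v$.

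Let $D_j$ be the largest $M$-distance between the two runs, over all times and all nodes of original height $j$. Suppose all batches are good. At height $1$, removing the bounded correction changes each update by at most $C$ in $M$-norm. By (7),
$$D_1\le CT,\qquad D_{j+1}\le CT\tau D_j.$$
The two predictions at $v$ therefore differ by at most
$$\lambda^{-1/2}D_h\le C\sqrt n\,\tau^{5/2}\,T^m\tau^{m-1}\le Cn^{-3/2}.$$
The same bound holds in expectation when bad batches are included.

The children's predictions are i.i.d. By Lemmas 3 and 6, and then the coupling just constructed,
$$\begin{aligned}\mathbb E\check s_t^v(\xi)&=\mathbb E\psi(\check u_t^v)-\mathbb E\psi(\check u_t^{v1})+\psi(\mathbb E\check u_t^{v1})+\mathcal O(\tau^m)\\&=\psi\big(\mathbb E\check u_t^v(\xi)\big)+\mathcal O(n^{-3/2}),\end{aligned}\tag{8}$$
uniformly in $\xi$.

Each batch is fresh and $\mathbb E\omega_i=1$. By (8) and (6), the mean $\mathbb E\check\theta_t^v$ therefore follows the map
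$$\theta\mapsto\theta-\eta M^{-1}\big(\nabla_\theta L_P(w^*,\theta)+\lambda\theta\big),$$
with an error of $M$-norm at most $Cn^{-3/2}$ per step. This map is nonexpansive in $M$-norm and fixes $\theta^\circ$. Hence $\|\mathbb E\check\theta_t^v-\theta^\circ\|_M\le CTn^{-3/2}$, which gives the first claim.

It also gives $|\mathbb E\check u_t^v(\xi)-u^\circ(\xi)|\le CT\tau^{5/2}/n\le C/n$. Together with (8), this proves the second claim.

Finally, since $|u^\circ|\le2$, we have $(|\check u_t^v|-3)_+^2\le|\check u_t^v-u^\circ|^m$. By Lemma 6, its expectation is at most $C\tau^{2m}=Cn^{-4}$. □

**Comparing two runs.** For a vector $a$, let $d^*$ attain $S=S_P(a)$ and put $\delta^*=a^\top x+d^{*\top}z$.

**Lemma 8.** *Let a random vector $d$ and a random function $r$ be jointly independent of a fresh weighted batch. Put $\delta=a^\top x+d^\top z$, and suppose $r=h\delta+\rho$ with $\alpha\le h\le2$ pointwise. Let*
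$$d^+=d-\eta M^{-1}G,\qquad G=\tfrac1b\textstyle\sum_i\omega_ir(\xi_i)z_i+\lambda d.$$
*Define $Y=\mathbb E\|d-d^*\|_M^2$, define $Y^+$ likewise from $d^+$, and set*
$$\mathcal E=\mathbb E\big[\|\delta\|_P^2+\lambda\|d\|^2\big],\qquad R=\mathbb E\|\rho\|_P^2,\qquad X=\mathbb E\big[\langle r,\delta^*\rangle_P+\lambda\langle d,d^*\rangle\big].$$
*Then $S+Y/2\le\mathcal E\le S+2Y$, and*
$$Y^+\le Y-\tfrac{\eta\alpha}2\mathcal E+2\eta X+CR,\tag{9}$$
$$Y^+\le\left(1-\tfrac{\eta\alpha}8\right)Y+C(S+R).\tag{10}$$

*Proof.* Expanding the quadratic at its minimizer gives $\mathcal E=S+\mathbb E\|d-d^*\|_A^2$. This proves the first claim. Next,
$$\mathbb E\langle G,d-d^*\rangle=\mathbb E\big[\langle r,\delta\rangle_P+\lambda\|d\|^2\big]-X\ge\tfrac\alpha2\mathcal E-\tfrac R{2\alpha}-X.$$
Split $G$ into its conditional mean and its fluctuation. By (6) and $b\lambda\ge1$,
$$\mathbb E\|G\|_{M^{-1}}^2\le6\,\mathbb E\|r\|_P^2+2\lambda\,\mathbb E\|d\|^2\le48\,\mathcal E+12R.$$
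Expand $Y^+$ and use $48\eta\le\alpha/2$ to obtain (9). By Cauchy–Schwarz,
$$X\le\sqrt{(8\mathcal E+2R)S}\le\tfrac\alpha8\mathcal E+C(S+R).$$
Substituting this in (9) and using $\mathcal E\ge Y/2$ gives (10). □

**Lemma 9.** *In the actual run with $\|w\|\le1$, we have $\|\mathbb E\theta_{t+1}^v-\mathbb E\theta_t^v\|_M\le C/n$ for $T/2\le t<T$.*

*Proof.* Run the algorithm twice with the same $w$, batches and weights. Start the first run at zero. Start the second at an independent copy of the state after one step, so that at time $t$ it has the law of the state at time $t+1$.

Apply Lemma 8 to the difference at each node, with $a=0$ and hence $S=0$ and $d^*=0$. Lemma 3 gives $R_t^v\le C\tau^2\sum_jY_t^{vj}$, and $R_t^v=0$ at leaves. Summing (10) over nodes gives
$$\textstyle\sum_vY_{t+1}^v\le(1-c)\sum_vY_t^v.$$
The residuals at the zero state are bounded, so $\sum_vY_0^v\le C$ by (6) and $b\lambda\ge1$. The claim follows from Jensen's inequality and $t\ge\ln^2n$. □

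*Proof of Theorem 2.* Let $a=w-w^*$. Then $S\le4$ and $\|d^*\|_M^2\le2\|d^*\|_A^2\le8$. At each $v\in V$, apply Lemma 8 with
$$d_t^v=\theta_t^v-\check\theta_t^v,\qquad r_t^v=s_t^v-\check s_t^v,\qquad h\delta=\psi_+(u_t^v)-\psi_+(\check u_t^v).$$
The remainder $\rho$ consists of $\psi_+(\check u_t^v)-\psi(\check u_t^v)$ and the difference of the corrections. By Lemmas 3 and 7, $R_t^v\le C$ at the leaves of $V$, and elsewhere
$$R_t^v\le C\tau^2\textstyle\sum_j(S+Y_t^{vj})+Cn^{-4}.$$
Also $Y_0^v\le C$. Unrolling (10) and inducting on the height $l$ of $v$ in $V$ gives
$$Y_t^v\le C\left(S+\tau^{2l}+(1-\eta\alpha/16)^t\right).$$
From now on $v$ is the root, and we drop it from the notation. For $t\ge T/2$,
$$Y_t\le C(S+1/n),\qquad R_t\le C(\tau^2S+1/n).\tag{11}$$

Let $\mathrm{avg}$ denote the average over $T/2\le t<T$. Sum (9) over these times, and use $\mathcal E_t\ge S$ and (11). For large $n$,
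$$\mathrm{avg}\,X_t\ge\frac\alpha4S-C\Big(\frac1T+\tau^2\Big)S-\frac Cn\ge\frac\alpha8S-\frac Cn.$$
By the definitions of $X$ and of the update,
$$X_t=\mathbb E\langle r_t,a^\top x\rangle_P+\tfrac1\eta\langle M(\mathbb Ed_t-\mathbb Ed_{t+1}),d^*\rangle.$$
The last term is $\mathcal O(1/n)$ by Lemmas 7 and 9. Since $s_t=\check s_t+r_t$, Lemma 7 now yields
$$\mathbb E\langle g,a\rangle=\mathrm{avg}\,\mathbb E\langle s_t,a^\top x\rangle_P\ge\langle\psi(u^\circ),a^\top x\rangle_P+\frac\alpha8S-\frac Cn.\tag{12}$$

It remains to replace $u^\circ$ by the optimal prediction $u^*=w^{*\top}x+\theta_P^{*\top}z$. Let $e=\psi(u^\circ)-\psi(u^*)$. The two optimality conditions give $\mathbb E_P[ez]=-\lambda\theta^\circ$. Since $0\le\psi'\le1$,
$$\|e\|_P^2\le\langle e,u^\circ-u^*\rangle_P=\lambda\langle\theta^\circ,\theta_P^*-\theta^\circ\rangle\le\lambda.$$
Therefore
$$\langle e,a^\top x\rangle_P=\langle e,\delta^*\rangle_P+\lambda\langle\theta^\circ,d^*\rangle\ge-\sqrt{2\lambda S}\ge-\frac\alpha{16}S-C\lambda.$$
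Together with (12) and $\lambda\ge1/n$, this proves (5).

Moreover $\mathbb E\|g\|^2\le\mathrm{avg}\,\mathbb E\|s_t\|_P^2\le C$, by $|\check s|\le C$ and (11). Removing the conditioning on the initial batch changes both estimates negligibly. Lemma 1 completes the proof. □

## E Proofs of the Lower Bounds

**Lemma 10.** *For $k\ge1$ and $0<\varepsilon\le\frac12$, there are distributions $\nu_0,\nu_1$ on $[0,k^2]$ with the same first $k$ moments, such that $\nu_0(\{0\})\ge1-7\varepsilon$ and $\nu_1(\{\varepsilon\})\ge1-7\varepsilon$.*

*Proof.* On the $k+2$ points $0,\varepsilon,1^2,\dots,k^2$, put the divided-difference weights $\pi(t)=1/\prod_{t'\ne t}(t-t')$. They annihilate all polynomials of degree at most $k$, and $\pi(0)$ and $\pi(\varepsilon)$ have opposite signs. Moreover,
$$|\pi(0)|=\frac1{\varepsilon\,k!^2},\qquad|\pi(j^2)|=\frac2{(j^2-\varepsilon)(k-j)!(k+j)!}\le\frac4{j^2\,k!^2}.$$
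Hence $\sum_j|\pi(j^2)|\le7\varepsilon|\pi(0)|$. The positive and negative parts of $\pi$ have equal mass, which is at least $|\pi(0)|$. Normalize them, and let $\nu_0$ be the one that contains $0$. □

*Proof of Theorem 3.* We use $\mu_t$ and $e_t$ from Appendix B. It suffices to give one construction for the last term and one for the first two.

*The term $1/\sqrt N$.* Let $d=\lceil4\sqrt N\rceil$ and $w^*\in\{\pm1/\sqrt d\}^d$. A client draws $j$ uniformly and $y\sim\mu_{w_j^*}$. All its samples have this same label, $x$ equal to the $j$th basis vector, and $z=0$. The data amount to $N$ independent observations, so the calculation of Appendix B gives $\Omega(1/\sqrt N)$.

*The other terms.* Let $k=\min\{n,\lceil\ln N\rceil\}$ and $p_0=\varepsilon/(20nk)$, for a small constant $\varepsilon$ chosen below. In population $i\in\{0,1\}$, a client draws $t\sim\nu_i$ and sets $p=t/(20nk)$. Thus $p\le k/(20n)$. Its samples are distributed as follows.

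| Probability | $(x,z)$ | Law of $y$ |
|---|---|---|
| $p$ | $(0,1)$ | $\mu_0$ |
| $p_0$ | $(1,1)$ | $\mu_1$ |
| $p_0$ | $(1,0)$ | $\mu_0$ |
| $1-p-2p_0$ | $(0,0)$ | $\mu_0$ |

Up to an additive constant, $\Delta_0(w)$ equals $p_0[e_0(w)+\mathbb E\varphi_{p/p_0}(w)]$, where
$$\varphi_\rho(w)=\min_\theta\{\rho\,e_0(\theta)+e_1(w+\theta)\}.$$
Each $\varphi_\rho$ is convex and nonnegative, and vanishes at $w=1$. Projecting $w$ onto $[0,1]$ therefore cannot increase the error. For $w\in[0,1]$, the optimal $\theta$ lies in $[0,1-w]$. So Assumption 1 holds. On $[0,1]$ we also have $\varphi_0=0$ and $0\le\varphi_\rho\le e_1(0)$.

The function $e_0$ is minimized only at $0$. The function $e_0+\varphi_1$ is not minimized there, because $e_0'(0)=0$ and $\varphi_1(w)\le(1-w)\varphi_1(0)$ with $\varphi_1(0)>0$. By compactness, the suboptimalities of these two functions sum to at least some $c_0>0$ on $[0,1]$. This constant depends only on the loss.

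By Lemma 10, the bracketed objectives of the two populations are within $7\varepsilon e_1(0)$ of $e_0$ and $e_0+\varphi_1$, respectively. Choose $\varepsilon\le\frac12$ with $28\varepsilon e_1(0)\le c_0/2$. Then, for every $w$, the errors in the two populations sum to at least $p_0c_0/2$.

It remains to show that the populations are hard to distinguish. The law of one sample is $P_0+pD$, where $D$ is a signed measure of total absolute mass $2$. In $(P_0+pD)^{\otimes n}$, the coefficient of $p^j$ has total absolute mass at most $\binom nj2^j$. The first $k$ moments of $p$ agree in the two populations. The total variation distance between the two laws of one client's data is therefore at most
$$\frac12\sum_{j=k+1}^n\binom nj\Big(\frac k{10n}\Big)^j\le\frac12\sum_{j>k}\Big(\frac e{10}\Big)^j\le\frac{e^{-k}}5,$$
and it is zero if $k=n$. For $N$ clients the distance is thus at most $\frac15$.

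The two expected errors consequently sum to at least $\frac45\cdot p_0c_0/2=\Omega(1/(nk))$. This gives the first two terms. □

*Proof of Theorem 4.* We build two populations whose data have exactly the same law.

*A code.* Let $d=64n$, and choose $k$ with $(64e)^n\le2^k<2(64e)^n$. Since $\sum_{i\le n}\binom di\le(64e)^n$, the greedy Gilbert–Varshamov construction gives $a_1,\dots,a_d\in\mathbb F_2^k$ of which any $n$ are linearly independent. Let
$$\mathcal C=\big\{\big((-1)^{\langle a_j,u\rangle}\big)_{j\le d}:u\in\mathbb F_2^k\big\}.$$
This is a group under coordinatewise multiplication. Any $n$ coordinates of a uniform element are independent uniform signs.

By Hoeffding's inequality and $2^ke^{-d/8}<1$, some $\sigma\in\{\pm1\}^d$ has $\langle\sigma,c\rangle\le d/2$ for all $c\in\mathcal C$. Every element of the coset $\sigma\mathcal C$ has the same property.

*The populations.* A client draws $s$ uniformly from $\mathcal C$ in population 0, and from $\sigma\mathcal C$ in population 1. A sample is $(j,s_j)$ with $j$ uniform. Since $n$ samples reveal at most $n$ coordinates, the data have the same law in both populations, for every $N$.

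*The loss.* Define the compact convex set
$$K=\big\{(w,\theta):0\le w\le\tfrac12,\ \theta\in w\cdot\mathrm{conv}(\mathcal C)/\sqrt d\big\}.$$
Let $H(t)=t^2/2$ for $t\le1$ and $H(t)=t-\frac12$ otherwise. The sample loss is
$$\frac{3w}{4\sqrt d}-s_j\theta_j+H\big(\mathrm{dist}((w,\theta),K)\big).$$
The last term is the Moreau envelope of the distance to $K$. The loss is therefore convex, 1-smooth and 3-Lipschitz.

The linear part of a client's expected loss has gradient $v_s=(\frac3{4\sqrt d},-\frac sd)$, of norm $\frac5{4\sqrt d}$. If $p_s$ minimizes $\langle v_s,\cdot\rangle$ on $K$, then the expected loss is minimized at $p_s-v_s$, with value $\langle v_s,p_s\rangle-\frac{25}{32d}$.

- In population 0, $\langle v_s,(w,\theta)\rangle\ge-\frac w{4\sqrt d}$ on $K$, and $p_s=(\frac12,\frac s{2\sqrt d})$.
- In population 1, $\langle v_s,(w,\theta)\rangle\ge\frac w{4\sqrt d}$ on $K$, and $p_s=0$.

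Within each population, all clients have the same optimal $w$, and Assumption 1 holds.

Let $(w,\theta)$ be at distance $t$ from $K$, and compare it with its projection onto $K$. In population 0, its excess loss is at least
$$\frac{1/2-w}{4\sqrt d}-\frac{6t}{4\sqrt d}+H(t)+\frac{25}{32d}\ge\frac{1/2-w}{4\sqrt d}-\frac{11}{32d}.$$
In population 1, it is similarly at least $\frac w{4\sqrt d}-\frac{11}{32d}$. For every $w$, the two values of $\Delta_0(w)$ thus sum to at least
$$\frac1{8\sqrt d}-\frac{11}{16d}\ge\frac5{1024\sqrt n}.$$
The estimator has the same law in both populations, so the lower bound follows.

*The upper bound.* This is the standard nested argument (cf. [4]). Use the warm-up client of Section 3, started at $0$ with local step size $1/\sqrt n$. Its average linearized regret against $\theta_P^*$ is at most $5/\sqrt n$. Joint convexity then gives
$$\mathbb E\langle g,w-w^*\rangle\ge\inf_\theta L_P(w,\theta)-L_P(w^*,\theta_P^*)-\frac5{\sqrt n}.$$
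With $\gamma=1/\sqrt N$, the server's average linearized regret is at most $5/\sqrt N$. Averaging over clients and using the convexity of $\Delta_0$ completes the proof. □
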